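# Lower bounds on the size of LP formulations of least-distance efficiency in DEA

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Data envelopment analysis (DEA) scores a decision-making unit (DMU) against a technology spanned by $n$ observed DMUs with $m$ inputs and $s$ outputs. Least-distance models base the score on the nearest point of the frontier. Using a formula of Briec (1999), Sekitani & Zhao (2022) showed that four output-oriented maximum efficiency measures on the weakly efficient frontier can be obtained from $s$ linear programming (LP) problems. These are the Russell measure (RM), BRWZ measure, slack-based measure (SBM), and geometric distance function (GDF). Hori & Sekitani (2026) use $m+s$ LP problems for a non-oriented measure. Each problem contains a full copy of the technology, so the output-oriented approach has $s(n+m+s)$ inequalities in total. The copies are almost identical, and one may ask whether a better formulation could merge them.

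This is a question about extended formulations (Yannakakis, 1991). Kwan et al. (2022) showed that a low-dimensional polytope with $n$ vertices may need $n^{1-o(1)}$ inequalities, which accounts for one copy. The sizes needed for two polytopes add up in their product if one is a pyramid (Tiwary et al., 2017), but not in general (see Liu, 2026). Conforti et al. (2020) studied the optimality of copying for unions of polytopes, counting auxiliary variables. These results do not address $s$ copies of a single technology, and no lower bound for that case appears to be known.

This study shows that the copies cannot be merged in the worst case. We assume constant returns to scale. We count the inequalities of a linear system that describes the inputs, at fixed outputs, whose score is at most a given level.

1. For every $s\ge2$, there are data sets with $m+s=o(n)$ that require $(1-o(1))\,s(n+m+s)$ inequalities. Thus the size of the LP approach is optimal, including its leading constant.
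2. If the least distance may be wrong by a factor $\rho$, there are data sets that still require $\Omega\big(sn/(\rho^6\log^2 n)\big)$ inequalities.

If the input is fixed and the outputs vary, an exact description can require $s\,n^{1-o(1)}$ inequalities even with one input, for $n^\varepsilon\le s\le n$ and fixed $\varepsilon>0$.

The best power of $\rho$ is left open. All bounds concern formulation size. They do not cover integer variables or algorithms that choose LP problems adaptively.

## 2. Issue of formulation size

Let $X$ and $Y$ be the nonnegative data matrices, and let

$$P=\{(\boldsymbol x,\boldsymbol y)\ge\boldsymbol 0\mid X\boldsymbol\lambda\le\boldsymbol x,\ Y\boldsymbol\lambda\ge\boldsymbol y\ \text{ for some }\boldsymbol\lambda\ge\boldsymbol 0\}.$$

For $(\boldsymbol x,\boldsymbol y)\in P$ with $\boldsymbol y>\boldsymbol 0$, the least distance is

$$D(\boldsymbol x,\boldsymbol y)=\min_{r=1,\dots,s}\ \max\{\delta\mid(\boldsymbol x,\boldsymbol y+\delta y_r\boldsymbol e_r)\in P\}.\tag{1}$$

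By Sekitani & Zhao (2022), the maximum RM (or BRWZ measure), SBM, and GDF equal

$$1-\frac{D}{s(1+D)},\qquad \frac1{1+D/s},\qquad (1+D)^{-1/s},$$

respectively. All are strictly decreasing in $D$, so they have the same level sets. For $t>0$, the condition $D\ge t$ is described by

$$L_t=\{(\boldsymbol x,\boldsymbol y)\mid(\boldsymbol x,\boldsymbol y+ty_r\boldsymbol e_r)\in P,\ r=1,\dots,s\}.\tag{2}$$

Write $L_t(\boldsymbol y)=\{\boldsymbol x\mid(\boldsymbol x,\boldsymbol y)\in L_t\}$.

A *formulation* of a set $Q$ is a system of linear equations and inequalities, possibly with auxiliary variables, whose projection is $Q$. Its *size* is the number of inequalities, including sign constraints. A *$\rho$-formulation* of $L_t(\boldsymbol y)$ is a formulation of some $Q$ with

$$L_t(\boldsymbol y)\subseteq Q\subseteq L_{t/\rho}(\boldsymbol y).\tag{3}$$

The coefficients may depend arbitrarily on the data, $\boldsymbol y$, and $t$.

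This definition covers LP problems that compute the distance. Suppose a maximization LP has $\boldsymbol x$ on its right-hand side, has its value in $[D/\rho,D]$ on $P$, and has no positive value outside $P$. Requiring its objective to be at least $t/\rho$ gives a $\rho$-formulation with one more inequality. If the answer is the minimum of several such values, the sizes add. Multiplier forms are covered by duality.

Proposition 2.1 gives the upper bound. Its case $\rho=1$ is the approach of Sekitani & Zhao.

**Proposition 2.1.** *For each integer $1\le\rho\le s$, the set $L_t(\boldsymbol y)$ has a $\rho$-formulation of size $\lceil s/\rho\rceil(n+m+s)$.*

*Proof.* Divide the outputs into $\lceil s/\rho\rceil$ groups of at most $\rho$ outputs. For each group $J$, require $(\boldsymbol x,\boldsymbol y+\frac t\rho\sum_{r\in J}y_r\boldsymbol e_r)\in P$. Convexity gives the first inclusion in (3), and free disposability gives the second. ∎

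The following example shows why the problems in (1) may need different intensity vectors.

Table 1: Two generalists, two specialists, and an inefficient DMU

| DMU | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $y_1$ | $y_2$ |
|---|---|---|---|---|---|---|
| $G_1$ | 2 | 5 | 2 | 5 | 1 | 1 |
| $G_2$ | 5 | 2 | 5 | 2 | 1 | 1 |
| $S_1$ | 3 | 3 | 0 | 0 | 1 | 0 |
| $S_2$ | 0 | 0 | 3 | 3 | 0 | 1 |
| $U$ | 5 | 8 | 8 | 5 | 1 | 1 |

DMU $U$ can double its first output through $G_1+S_1$, or its second through $G_2+S_2$. The inequalities $9y_1\le2x_1+x_2$ and $9y_2\le x_3+2x_4$ hold on $P$, so $D=1$. The first inequality excludes $G_2$ from the first optimum, and the second excludes $G_1$ from the second. The specialists alone cannot double either output. Hence each output makes its own choice from a common list of generalists.

To treat arbitrary formulations, we use the following form of Yannakakis's theorem (see Braun et al., 2015). Denote by $\operatorname{rank}_+M$ the least number of nonnegative rank-one matrices with sum $M$.

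**Lemma 2.2.** *Let $Q\neq\emptyset$ have a formulation of size $K$. Let $S_{ij}$ be the slack of the $i$th of some inequalities valid for $Q$ at the $j$th of some points of $Q$. Then $\operatorname{rank}_+S\le K+1$. If every row of $S$ contains a zero, then $\operatorname{rank}_+S\le K$.*

*Proof.* Extend point $j$ to a solution of the system, with slack vector $\boldsymbol z_j\in\mathbb R^K_+$. LP duality gives $\boldsymbol u_i\ge\boldsymbol 0$ and $u_{i0}\ge0$ such that $S_{ij}=u_{i0}+\boldsymbol u_i^\top\boldsymbol z_j$ for all $j$. A zero in row $i$ forces $u_{i0}=0$. ∎

## 3. Exact formulations of the maximum efficiency measure

Theorems 3.1 and 3.2 give the sharp lower bound and its counterpart for one input.

**Theorem 3.1.** *For all integers $s\ge2$ and $T\ge1$, there is a data set with $s$ outputs, $m=2s3^T$ inputs, and $n=4^T+s$ DMUs such that every formulation of $L_1(\boldsymbol 1)$ has size at least $s(n-s)$. For fixed $s$ and $T\to\infty$, this is $(1-o(1))\,s(n+m+s)$.*

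**Theorem 3.2.** *Fix $\varepsilon>0$. For all sufficiently large $n$ and all $n^\varepsilon\le s\le n$, there is a positive data set with one input, $s$ outputs, and $n$ DMUs such that every formulation of $\{\boldsymbol y\mid(1,\boldsymbol y)\in L_{1/2}\}$ has size at least $s\,n^{1-o(1)}$.*

Both proofs store a matrix once in the data and recover it many times in the level set. Let $M$ be a nonnegative $k\times k$ matrix of rank $d\ge1$. By scaling a rank factorization, we find $\sigma>0$ and $\boldsymbol b_i,\boldsymbol c_j\in[-\frac12,\frac12]^d$ with $\boldsymbol b_i^\top\boldsymbol c_j=d\sigma M_{ij}$. Put

$$\boldsymbol a_i=\frac1{2d}(\boldsymbol 1+\boldsymbol b_i,\ \boldsymbol 1-\boldsymbol b_i),\qquad \boldsymbol v_j=(\boldsymbol 1+\boldsymbol c_j,\ \boldsymbol 1-\boldsymbol c_j).$$

Then

$$\boldsymbol a_i\ge\boldsymbol 0,\qquad \boldsymbol v_j\in[\tfrac12,\tfrac32]^{2d},\qquad \boldsymbol a_i^\top\boldsymbol 1=1,\qquad \boldsymbol a_i^\top\boldsymbol v_j=1+\sigma M_{ij}.\tag{4}$$

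The vector $\boldsymbol 1$ plays the role of the apex of a pyramid in Tiwary et al. (2017). We also use the additivity of nonnegative rank on block diagonal matrices. It holds because a nonnegative rank-one summand cannot be positive in two different diagonal blocks.

*Proof of Theorem 3.1.* Divide the inputs into blocks $\boldsymbol x^1,\dots,\boldsymbol x^s\in\mathbb R^{2d}$, and take the following DMUs.

- Generalist $j=1,\dots,k$ uses $\boldsymbol v_j$ in every block and produces $\boldsymbol 1$.
- Specialist $r=1,\dots,s$ uses $\boldsymbol 1$ in block $r$, uses no other input, and produces $\boldsymbol e_r$.

Let $\boldsymbol x(r,j)$ equal $\boldsymbol 1+\boldsymbol v_j$ in block $r$ and $2\cdot\boldsymbol 1$ in the other blocks. From these inputs, generalist $j$ and specialist $r$ together produce $\boldsymbol 1+\boldsymbol e_r$. For $r'\ne r$, one unit of each specialist and a second unit of specialist $r'$ produce $\boldsymbol 1+\boldsymbol e_{r'}$. Therefore $\boldsymbol x(r,j)\in L_1(\boldsymbol 1)$.

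By (4), every DMU satisfies $\boldsymbol a_i^\top\boldsymbol x^r\ge y_r$, and so does every point of $P$. Hence $\boldsymbol a_i^\top\boldsymbol x^r\ge2$ is valid for $L_1(\boldsymbol 1)$. Its slack at $\boldsymbol x(r',j)$ is $\sigma M_{ij}$ if $r'=r$, and zero otherwise. The slack matrix is block diagonal, so Lemma 2.2 bounds the size from below by $s\operatorname{rank}_+M$.

It remains to choose $M$. Following the fooling-set construction of Dietzfelbinger et al. (1996), let $M$ be the $T$th Kronecker power of

$$\begin{pmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\\1&0&0&1\end{pmatrix}.$$

The displayed matrix has rank 3, so $d=3^T$ and $k=4^T$. Moreover, $M_{ii}=1$ and $M_{ij}M_{ji}=0$ for $i\ne j$. No nonnegative rank-one summand of $M$ can then be positive at two diagonal entries. Thus $\operatorname{rank}_+M=4^T=n-s$. ∎

*Proof of Theorem 3.2.* Theorem 3.1 of Kwan et al. (2022) states that for every $k$ there is a nonnegative $k\times k$ matrix $M$ with $\operatorname{rank}_+M/\operatorname{rank}M=k^{1-o(1)}$. Take such a matrix with $k=\lfloor n/2\rfloor$. Its rank is $d=n^{o(1)}$, so $h=\lfloor s/(2d+1)\rfloor\ge2$ for large $n$. Put $\boldsymbol w_0=\boldsymbol 1$ and $\boldsymbol w_j=2\cdot\boldsymbol 1-\boldsymbol v_j$ for $j=1,\dots,k$.

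Form $h$ blocks of outputs. Block $b$ consists of a lead output $z_b$ and a vector $\boldsymbol y^b$ of $2d$ ordinary outputs. Every DMU has input 1 and produces 2 units of each output outside the blocks.

- Generalist $j=0,\dots,k$ produces $(3,\boldsymbol w_j)$ in every block.
- Specialist $b=1,\dots,h$ produces $(3,\boldsymbol 1)$ in block $b$ and $(1,5\cdot\boldsymbol 1)$ in the other blocks.

There are $k+1+h\le n$ DMUs. Repeat some of them to obtain exactly $n$.

Given $j_1,\dots,j_h\in\{0,\dots,k\}$, let $\boldsymbol y$ equal $(2,\frac12(\boldsymbol 1+\boldsymbol w_{j_b}))$ in block $b$, and 1 outside the blocks. Its ordinary outputs are at most $5/4$. The average of generalist $j_b$ and specialist $b$ produces $(3,\frac12(\boldsymbol 1+\boldsymbol w_{j_b}))$ in block $b$ and at least $(2,\frac52\cdot\boldsymbol 1)$ in every other block. This average therefore supports an increase by one half in $z_b$, in any ordinary output of another block, or in any output outside the blocks. Since $h\ge2$, every output is covered, and $(1,\boldsymbol y)\in L_{1/2}$.

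By (4), the inequality $2z_b+\boldsymbol a_i^\top\boldsymbol y^b\le7x$ holds on $P$. Thus $3z_b+\boldsymbol a_i^\top\boldsymbol y^b\le7$ holds on the level set. Its slack at the above point is $\sigma M_{ij_b}/2$ if $j_b\ne0$, and zero otherwise. The points with exactly one nonzero $j_b$ give a block diagonal slack matrix. By Lemma 2.2, the size is at least

$$h\operatorname{rank}_+M\ \ge\ \frac{s}{6d}\operatorname{rank}_+M=s\,n^{1-o(1)}.\qquad∎$$

For comparison, a level set of the conventional output-oriented SBM is described by $X\boldsymbol\lambda\le\boldsymbol x$, $Y\boldsymbol\lambda\ge\boldsymbol y$, $\boldsymbol\lambda\ge\boldsymbol 0$, and one inequality on the output slacks. On the data of Theorem 3.1, passing from the furthest target to the closest target therefore multiplies the necessary size by at least $s-o(1)$.

## 4. Properties of approximate formulations

The proofs in Section 3 rely on zero slacks, which disappear when an error is allowed. Theorem 4.1 and Corollary 4.2 show that the factor $s$ nevertheless remains, up to logarithms and a power of the error.

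**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $s\ge2$ and $\rho\ge1$ be integers, and let $q$ be a prime with $q\ge320s\rho^2\log_2q$. Then there are a data set with $s$ outputs,*

$$q^2\le n\le2q^2,\qquad m\le20s\rho q\log_2q\le n/16,$$

*a vector $\boldsymbol y>\boldsymbol 0$, and a level $t=\Theta(1/q)$ such that every $\rho$-formulation of $L_t(\boldsymbol y)$ has size at least*

$$\frac{c\,sn}{\rho^6\log^2n}.$$

The level $t$ is small, so this is a statement about relative error in $D$.

Let $C(s,\rho)$ be the least number such that, for all data sets with $s$ outputs and all $\boldsymbol y>\boldsymbol 0$ and $t>0$, the set $L_t(\boldsymbol y)$ has a $\rho$-formulation of size at most $C(s,\rho)(n+m+s)$.

**Corollary 4.2.** *For $s\ge2$, we have $C(s,1)=s$. There is an absolute constant $c'>0$ such that, for all integers $1\le\rho\le s$,*

$$\frac{c's}{\rho^6\log^2s}\ \le\ C(s,\rho)\ \le\ \Big\lceil\frac s\rho\Big\rceil.$$

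In particular, an error factor $s^{o(1)}$ still requires the equivalent of $s^{1-o(1)}$ copies of the technology. Formulations of size $O(n+m+s)$ have a worst-case error factor of at least $s^{1/6-o(1)}$.

For the proofs, put

$$\kappa=\lceil4\log_2q\rceil,\quad \ell=2\rho\kappa,\quad \eta=\frac1{2\rho},\quad p=\frac\eta8,\quad \beta=\frac{2\ell}{pq}=\frac{64\rho^2\kappa}{q}.$$

Since $\kappa\le5\log_2q$, the assumption on $q$ gives $\ell\le q$ and $s\beta\le1$.

Let $\Omega=\{0,\dots,\ell-1\}\times\mathbb F_q$. A *line* is a set $\{(i,ai+b)\mid0\le i<\ell\}$ with $a,b\in\mathbb F_q$. There are $q^2$ lines, each with $\ell$ points. Each point lies on $q$ lines, and two distinct points lie on at most one. Call $B\subseteq\Omega$ *sparse* if $|A\cap B|\le\kappa$ for every line $A$.

Consider the matrix

$$S(r,B;\boldsymbol A)=\frac{|A_r\setminus B|}{\ell}-\eta.\tag{5}$$

Its rows are the pairs $(r,B)$ with $1\le r\le s$ and $B$ sparse. Its columns are the tuples of lines $\boldsymbol A=(A_1,\dots,A_s)$. Since $\kappa/\ell=\eta\le\frac12$, its entries lie in $[0,1]$.

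Lemma 4.3 shows that $S$ is a slack matrix of every $\rho$-formulation, and Lemma 4.4 bounds its nonnegative rank.

**Lemma 4.3.** *There is a data set with $n=q^2+s\ell q$ and $m=2s\ell q$ such that, for $\boldsymbol y=(\ell q-\kappa)\boldsymbol 1$ and $t=\ell/(\ell q-\kappa)$, every $\rho$-formulation of $L_t(\boldsymbol y)$ has size at least $\operatorname{rank}_+S-1$.*

*Proof.* For each $r$ and $\omega\in\Omega$, introduce two inputs $x^r_\omega$ and $\bar x^r_\omega$.

- Specialist $(r,\omega)$ uses one unit of each of these two inputs and produces $\boldsymbol e_r$.
- For each line $A$, generalist $A$ uses one unit of $x^r_\omega$ for every $r$ and every $\omega\in A$. It produces $(\ell-\kappa)\boldsymbol 1$.

Let $\boldsymbol x(\boldsymbol A)$ have $x^r_\omega=2$ for $\omega\in A_r$, with all other inputs equal to 1. Fix $r$. Combine generalist $A_r$, all specialists $(r,\omega)$, and the specialists $(r',\omega)$ with $r'\ne r$ and $\omega\notin A_r$. This combination uses at most $\boldsymbol x(\boldsymbol A)$. It produces $\ell q+\ell-\kappa=(1+t)y_r$ of output $r$ and $\ell q-\kappa$ of each other output. Hence $\boldsymbol x(\boldsymbol A)\in L_t(\boldsymbol y)$.

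For sparse $B$, define

$$\pi_{r,B}(\boldsymbol x)=\sum_{\omega\notin B}x^r_\omega+\sum_{\omega\in B}\bar x^r_\omega.$$

For each specialist, $\pi_{r,B}$ equals its $r$th output. For generalist $A$, it equals $|A\setminus B|\ge\ell-\kappa$. Thus $\pi_{r,B}$ bounds output $r$ on all of $P$. On $L_{t/\rho}(\boldsymbol y)$ we obtain

$$\pi_{r,B}(\boldsymbol x)\ \ge\ \ell q-\kappa+\ell/\rho=\ell q+\kappa.$$

The slack of this inequality at $\boldsymbol x(\boldsymbol A)$ is $|A_r\setminus B|-\kappa=\ell\,S(r,B;\boldsymbol A)$. Apply Lemma 2.2. ∎

**Lemma 4.4.** $\operatorname{rank}_+S\ge s\eta^2/(6\beta^2)$.

The proof uses the hyperplane separation method (see Rothvoss, 2017), with a signed weight in the spirit of Chan et al. (2016). The factor $s$ arises because the contribution of one rank-one term, summed over all outputs, has a bound independent of $s$.

*Proof. Step 1: a functional that is negative on $S$.* Let $B$ contain each point independently with probability $p$, and let $\xi_\omega$ be the indicator of $\omega\in B$. Then

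$$\Pr[B\text{ is not sparse}]\le q^2\binom\ell\kappa p^\kappa\le q^2(e/8)^\kappa\le q^{-2}.\tag{6}$$

Let $A_1,\dots,A_s$ be uniformly random lines, independent of each other and of $B$. Put $\theta=1-\eta/2$ and

$$W_A(B)=1+\theta\sum_{\omega\in A}\Big(\frac{\xi_\omega}p-1\Big).$$

For a matrix $F$ indexed like $S$, and extended by zero to nonsparse $B$, define

$$\Phi(F)=\sum_{r=1}^s\mathbb E\big[W_{A_r}(B)\,F(r,B;\boldsymbol A)\big].$$

We have $\mathbb E\,W_A=1$. For $\omega\in A$, we also have $\mathbb E[W_A(1-\xi_\omega)]=(1-p)(1-\theta)\le\eta/2$. Hence

$$\mathbb E\big[W_A(B)\,(|A\setminus B|/\ell-\eta)\big]\le-\eta/2.$$

The integrand is at most $1+\ell/p\le\beta q\le q$ in absolute value. By (6), discarding nonsparse $B$ changes this expectation by at most $1/q\le\eta/4$. Therefore

$$\Phi(S)\le-s\eta/4.\tag{7}$$

Since $S\le1$, each term in a nonnegative rank-one decomposition of $S$ can be written as $u(r,B)\,v(\boldsymbol A)$ with $0\le u,v\le1$. By (7) and the linearity of $\Phi$, it suffices to prove

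$$\Phi(uv)\ge-\frac{3\beta^2}{2\eta}.\tag{8}$$

Extend $u$ by zero to nonsparse $B$, and put

$$\mu_r=\mathbb E\,u(r,B),\qquad w_r(A)=\mathbb E[W_A(B)\,u(r,B)].$$

Then

$$\Phi(uv)=\mathbb E\Big[v(\boldsymbol A)\sum_rw_r(A_r)\Big].\tag{9}$$

Indices with $\mu_r=0$ have $w_r=0$ and are omitted below. If no index remains, (8) is trivial.

*Step 2: the marginals for one output.* Fix $r$, and write $z^+=\max\{z,0\}$. Let $\nu$ be the law with density $u(r,B)/\mu_r$ relative to the law of $B$. Put

$$p_\omega=\nu(\omega\in B),\qquad \gamma_\omega=\Big(1-\frac{p_\omega}p\Big)^+\in[0,1],\qquad \Gamma=\sum_\omega\gamma_\omega^2.$$

We claim that

$$\Gamma\le\frac2p\ln\frac1{\mu_r}.\tag{10}$$

This is a one-sided form of the level-one inequality (cf. Talagrand, 1996). To prove it, let $H=\sum_\omega\gamma_\omega(p-\xi_\omega)$. By independence,

$$\mathbb E\,e^H\le\exp\Big(p\sum_\omega(\gamma_\omega-1+e^{-\gamma_\omega})\Big)\le e^{p\Gamma/2}.$$

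On the other hand, $\mathbb E_\nu H=p\Gamma$. Jensen's inequality and $u\le1$ give $e^{p\Gamma}\le\mathbb E_\nu e^H\le e^{p\Gamma/2}/\mu_r$, which is (10).

Let $G(A)=\sum_{\omega\in A}\gamma_\omega$ and $Z_r=\mu_r(G(A_r)-1)^+$. Then

$$w_r(A_r)\ \ge\ \mu_r\big(1-\theta G(A_r)\big)\ \ge\ \frac{\eta\mu_r}2-Z_r.\tag{11}$$

*Step 3: the moments of $Z_r$.* Since $\gamma_\omega^2\le\gamma_\omega$, a line with $G(A)>1$ satisfies

$$G(A)-1\ \le\ G(A)^2-G(A)\ \le\sum_{\omega,\omega'\in A,\ \omega\ne\omega'}\gamma_\omega\gamma_{\omega'}.$$

By the Cauchy–Schwarz inequality, the square of the last sum is at most $\ell^2\sum\gamma_\omega^2\gamma_{\omega'}^2$, taken over the same pairs. Each pair of distinct points lies on at most one line. Averaging over lines and using (10), we get

$$\mathbb E\,Z_r^2\ \le\ \frac{\mu_r^2\ell^2\Gamma^2}{q^2}\ \le\ \beta^2\mu_r^2\ln^2\frac1{\mu_r}.$$

Each point lies on a fraction $1/q$ of the lines, so we also have

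$$\Pr[Z_r>0]\ \le\ \mathbb E\,G(A_r)^2\ \le\ \frac{\ell\Gamma}q\ \le\ \beta\ln\frac1{\mu_r}.$$

For $0<z\le1$, we have $z\ln^2(1/z)\le1$ and $z\ln^3(1/z)\le2$. Together with $(\mathbb E Z_r)^2\le\Pr[Z_r>0]\,\mathbb E Z_r^2$, this yields

$$\mathbb E\,Z_r^2\le\beta^2\mu_r,\qquad(\mathbb E\,Z_r)^2\le2\beta^3\mu_r.\tag{12}$$

*Step 4: all outputs together.* Let $Z=\sum_rZ_r$ and $\mu=\sum_r\mu_r$. The $Z_r$ are independent, because $Z_r$ depends only on $A_r$. By (12) and $s\beta\le1$,

$$\mathbb E\,Z^2\ \le\ \sum_r\mathbb E\,Z_r^2+s\sum_r(\mathbb E\,Z_r)^2\ \le\ 3\beta^2\mu.$$

Finally, use (9), (11), $0\le v\le1$, and the inequality $(z-a)^+\le z^2/(4a)$ for $a>0$:

$$\Phi(uv)\ \ge\ -\mathbb E\Big(Z-\frac{\eta\mu}2\Big)^+\ \ge\ -\frac{\mathbb E\,Z^2}{2\eta\mu}\ \ge\ -\frac{3\beta^2}{2\eta}.$$

This proves (8). ∎

*Proof of Theorem 4.1.* The data of Lemma 4.3 satisfy the stated bounds on $n$, $m$, and $t$. Let a $\rho$-formulation have size $K$. Its projection has more than one point and lies in $\mathbb R^m_+$, so it is not an affine space. Thus $K\ge1$. Lemmas 4.3 and 4.4 give

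$$2K\ \ge\ K+1\ \ge\ \frac{s\eta^2}{6\beta^2}=\frac{sq^2}{24\cdot64^2\,\rho^6\kappa^2}.$$

The theorem follows from $q^2\ge n/2$ and $\kappa=O(\log n)$. ∎

*Proof of Corollary 4.2.* The upper bounds are Proposition 2.1. Letting $T\to\infty$ in Theorem 3.1 gives $C(s,1)\ge s$. For $\rho\le s$, Bertrand's postulate provides a prime $q=O(s^4)$ that satisfies the assumption of Theorem 4.1. For this prime, $\log n=O(\log s)$ and $n+m+s\le2n$, which gives the remaining bound. ∎

The zeros in the data of Theorems 3.1 and 4.1 are inessential. In either construction, let $\boldsymbol R$ be the sum of the input-output vectors of all specialists. It is positive, has equal outputs, and is tight in every inequality for $P$ used above. Add $\epsilon\boldsymbol R$ to each DMU, where $\epsilon>0$ is small. The inequalities stay valid, and $\boldsymbol R$ stays in the technology. Each combination used above therefore remains feasible after translation by $\boldsymbol R$. Translate the test points by $\boldsymbol R$, and rescale $t$ to keep the same absolute output increments. The slack matrices are then unchanged, so both lower bounds also hold for positive data.
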